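\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Rset}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dsep}{d_{\mathrm{sep}}}
\newcommand{\Op}{O_{\mathrm p}}

\title{Selecting the number of extremal dependence clusters:\\ an impossibility theorem and the exact range of the silhouette}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random vectors can be grouped by the Wasserstein distances between their empirical angular measures. Gasser, Segers and Ragone showed that, in projected Aitchison coordinates, this recovers the latent partition at every intermediate threshold when the number of groups $K$ is known. We determine what remains true when $K$ is unknown, for a fixed number of vectors observed at $T$ independent times. Under their other assumptions alone, no procedure estimates $K$ consistently. Given a family of bias rates, consistent estimation under all of them is possible if and only if one vanishing rate dominates the whole family. We then treat the average silhouette width, assuming at least two groups, no singleton group, a local density condition and a common deterministic threshold with of order $\ell$ exceedances. It is consistent for all such models with bias $O(b)$ if and only if $b^2$, evaluated at the threshold, is negligible compared with the sampling noise. This noise has order $\ell^{-1/2}$, $(\log\ell/\ell)^{1/2}$ and $\ell^{-1/(p-1)}$ in dimensions $p=2$, $p=3$ and $p\ge4$. For an explicit collection of bivariate Gumbel--Hougaard and Joe copulas, the transition occurs at $\ell\asymp T^{4/5}$. In dimension two we also find the smallest separation between groups that can be resolved with $K$ unknown, and show that the silhouette, at its best deterministic threshold, needs the square root of that separation.
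\end{abstract}

\noindent\textbf{Keywords:} Angular measure, Extreme value theory, Lower bound, Number of clusters, Silhouette width, Wasserstein distance

\section{Introduction}

Weather stations, river catchments and financial markets are often grouped according to the way their variables become large together. The number of groups is rarely known, and it is often the main finding of the analysis, since each group is read as a distinct mechanism producing extremes. Choosing this number raises a particular difficulty in extreme-value theory. The groups are defined by limiting distributions, whereas the data are collected above a finite threshold. Two members of one group therefore need not generate exceedances with the same law.

Several dissimilarities are available for such problems. \citet{bernard} combined the $F$-madogram with partitioning around medoids, \citet{vignotto} used a Kullback--Leibler divergence between discretized tails, and \citet{otoole} compared fitted conditional extremes models. Most recently, \citet{gsr} proposed the $1$-Wasserstein distance between rank-based angular measures in Aitchison coordinates. Their consistency theorem requires no rate of convergence to the angular measure and allows every intermediate threshold. It does require the number of groups $K$. In their applications the choice of $K$ is guided by the average silhouette width of \citet{rousseeuw}, and they leave the analysis of this step open.

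Existing guarantees with an unknown number of clusters concern other targets. \citet{deng} proved that a penalized silhouette finds the number of atoms of a single discrete angular measure. \citet{chen} grouped variables by extreme-value index, under quantitative conditions on the tails. Outside extremes, \citet{batool} established axiomatic properties of the silhouette and described its tendency to merge neighbouring clusters. These results do not say whether the number of distinct angular measures can be estimated, or when the ordinary silhouette estimates it.

We answer both questions, for a fixed number of vectors and serially independent data. Theorem~\ref{thm:exist} shows that the assumption of known $K$ cannot be removed from the result of \citet{gsr}, whatever method is used, and characterizes the families of bias rates under which it can. Theorem~\ref{thm:sil} gives a necessary and sufficient condition for the consistency of the silhouette over a class of non-degenerate models: the \emph{square} of the bias must be negligible compared with the sampling noise. Theorem~\ref{thm:res} compares resolutions in the bivariate case. When a bias of order $r^{-\rho}$ at threshold $r$ must be tolerated, the best selector resolves separations of order $T^{-\rho/(2\rho+1)}$ and the silhouette only those of order $T^{-\rho/(4\rho+2)}$.

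The proofs draw on several established ideas. Topological obstructions to consistency go back to \citet{lecam} and \citet{dembo}; see also \citet{donoho} on one-sided inference for complexity parameters. Hiding a perturbation in the far tail is the device of \citet{hall}. The rate $T^{-\rho/(2\rho+1)}$ is familiar from their work and from \citet{drees}, and \citet{carpentier} studied the related limits on adaptive confidence intervals for the tail index. The main additional ingredient is a lower bound on the distance between two rank-based angular measures. Limit theory such as that of \citet{lhaut} concerns smooth bivariate models with negligible bias, whereas the transition of the silhouette occurs where the bias is much larger than the noise. We obtain the bound in every dimension by exchanging coordinates between observations, which leaves all other ranks fixed.

\section{Methods}

\subsection{Statistical framework}

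Fix $n\ge6$, $p\ge2$ and $M>0$. A \emph{model} $P$ is the joint law of $n$ random vectors $X_1,\ldots,X_n$ in $\Rset^p$ with continuous margins $F_i^{(j)}$. We observe $T$ independent copies $(X_{1,t},\ldots,X_{n,t})$. Put
\[
Z_i^{(j)}=\frac1{1-F_i^{(j)}(X_i^{(j)})},\qquad R_i=\|Z_i\|_1,\qquad \Theta_i=Z_i/R_i .
\]
For $\theta$ in the open unit simplex, the Aitchison coordinates $\cA(\theta)\in\Rset^{p-1}$ are obtained by projecting $(\log\theta^{(j)})_j$ orthogonally on the hyperplane of vectors with zero sum and using an orthonormal basis of that hyperplane. Let $\Pi_M$ be the Euclidean projection on the centred ball $\mathcal B_M$ of radius $M$. The following assumption collects the conditions on the model in Theorem~1 of \citet{gsr}, apart from knowledge of $K$.

\begin{assumption}\label{as:model}
Each $Z_i$ is multivariate regularly varying, and its angular probability measure $H_i$ is concentrated on the open simplex. The measures $G_i=(\Pi_M\circ\cA)_\#H_i$ satisfy $G_i\ne G_l$ whenever $H_i\ne H_l$.
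\end{assumption}

The \emph{groups} are the classes of indices with equal $H_i$. They form a partition $\cP$ with $K$ blocks. The \emph{separation} of the model is the smallest value of $W_1(G_i,G_l)$ over $i,l$ in different groups, where $W_1$ is the $1$-Wasserstein distance.

Let $\widehat Z_{i,t}^{(j)}=(T+1)/m$ when $X_{i,t}^{(j)}$ is the $m$th largest of $X_{i,1}^{(j)},\ldots,X_{i,T}^{(j)}$, and define $\widehat R_{i,t}$ and $\widehat\Theta_{i,t}$ accordingly. Let $\widehat G_i$ be the empirical distribution of the points $\Pi_M\cA(\widehat\Theta_{i,t})$ with $\widehat R_{i,t}>r_T$. The empirical distribution of an empty set is taken to be $\delta_0$. The dissimilarities are
\[
\widehat d_{il}=W_1(\widehat G_i,\widehat G_l)\le 2M .
\]

\begin{assumption}\label{as:thr}
The threshold $r_T=T/\ell_T$ is deterministic and common to all vectors, with $\ell_T\to\infty$ and $r_T\to\infty$.
\end{assumption}

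\subsection{Bias and sampling noise}

Let $G_{i,r}$ be the law of $\Pi_M\cA(\Theta_i)$ given $R_i>r$. The \emph{bias} of the model is
\[
\beta_P(r)=\max_i\bigl\{W_1(G_{i,r},G_i)+|r\pr(R_i>r)-p|\bigr\},\qquad r\ge1 .
\]
It is at most $2M+p^2$, since $1\le r\pr(R_i>r)\le p^2$, and it tends to zero under Assumption~\ref{as:model}. An \emph{envelope} is a continuous non-increasing function $b:[1,\infty)\to(0,1]$ with $b(r)\to0$ and $b(r)=O\{b(2r)\}$. Examples are $r^{-\rho}$ with $\rho>0$ and $1/(1+\log r)$. We write $\cM(b)$ for the set of models that satisfy Assumption~\ref{as:model} and $\beta_P\le Cb$ for some constant $C$. The scale of the sampling noise will be
\[
\sigma_T=
\begin{cases}
\ell_T^{-1/2},&p=2,\\
(\log\ell_T/\ell_T)^{1/2},&p=3,\\
\ell_T^{-1/(p-1)},&p\ge4.
\end{cases}
\]

\subsection{Selection of the number of groups}

A \emph{selector} is any sequence $\widehat K_T$ of possibly randomized functions of the full data. It is \emph{consistent} on a set of models if $\pr(\widehat K_T=K)\to1$ under each of them. No uniformity is required.

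For $k=2,\ldots,n-1$, let $\widehat\cP_{T,k}$ be the partition into $k$ clusters computed from $(\widehat d_{il})$ by single, complete or average linkage, or by assignment to the nearest of $k$ medoids. In the last case we require only that no exchange of one medoid lowers the sum of the distances to the nearest medoid. This covers both the global solution and partitioning around medoids.

Given a partition $\cQ$ with at least two blocks, let $A_i$ be the mean dissimilarity between $i$ and the rest of its block, and $B_i$ the smallest mean dissimilarity between $i$ and another block. The silhouette width is $s_i=(B_i-A_i)/\max(A_i,B_i)$, with $s_i=0$ if $i$ is a singleton or $A_i=B_i=0$. Maximizing the average width amounts to minimizing
\[
L(\cQ)=\sum_{i=1}^n(1-s_i).
\]
Let $\widehat\cP_T^{\rm sil}$ be any minimizer among the candidates $\widehat\cP_{T,k}$, and $\widehat K_T^{\rm sil}$ its number of blocks.

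\section{Consistency of Selection Procedures}

The silhouette compares ratios of dissimilarities, so its analysis needs lower bounds as well as upper bounds. Some condition is unavoidable: if every vector were listed twice, the partition into identical pairs would have average width one. Let $w_i=(\log(Z_i^{(j)}/Z_i^{(1)}))_{j=2}^p$, an invertible linear transform of $\cA(\Theta_i)$.

\begin{assumption}\label{as:nd}
There is $\eta>0$ with the following property. For distinct $i,l$ in the same group and $r\ge1/\eta$, there is a Borel set $E\subset[2r,3r]\times\Rset^p$ with $\pr\{(Z_i^{(1)},Z_l)\in E\}\ge\eta/r$, on which the conditional law of $w_i$ given $(Z_i^{(1)},Z_l)$ dominates $\eta$ times Lebesgue measure on $[-\eta,\eta]^{p-1}$.
\end{assumption}

No smoothness is imposed, and the vectors may be dependent. They may even share their first component, as in the equity application of \citet{gsr}. We call a model \emph{regular} if it satisfies Assumptions~\ref{as:model} and~\ref{as:nd}, has $K\ge2$ and has no singleton group. The set of regular models in $\cM(b)$ is denoted by $\cM^\circ(b)$.

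\begin{lemma}[Size of the empirical dissimilarities]\label{lem:size}
Let Assumptions~\ref{as:model} and~\ref{as:thr} hold. The model may depend on $T$, provided that $b$, $C$ and $\eta$ below do not.

\noindent(i) If $\beta_P\le Cb$ for an envelope $b$, then $W_1(\widehat G_i,G_i)=\Op\{\sigma_T+b(r_T)\}$.

\noindent(ii) If $R_i$ has a density at most $C/s^2$ at all $s\ge C$, then $W_1(\widehat G_i,G_{i,r_T})=\Op(\sigma_T)$.

\noindent(iii) Under Assumption~\ref{as:nd}, $\sigma_T/\widehat d_{il}=\Op(1)$ for distinct $i,l$ in the same group.
\end{lemma}

We first consider arbitrary selectors.

\begin{theorem}[Existence of consistent selectors]\label{thm:exist}
(i) Let $b^*$ be an envelope. Under Assumption~\ref{as:thr}, cutting the single-linkage dendrogram at height $\{\sigma_T+b^*(r_T)\}^{1/2}$ recovers $\cP$ with probability tending to one under every model in $\cM(b^*)$.

\noindent(ii) Let $\widehat K_T$ be consistent on the regular models whose bias is zero for all large $r$. Then there is an envelope $b^*$ such that, for every envelope $b$ that is not $O(b^*)$, some model in $\cM^\circ(b)$ satisfies
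\[
\liminf_{T\to\infty}\pr(\widehat K_T=K)=0 .
\]

Consequently, for a non-empty set $\mathfrak B$ of envelopes, a selector consistent on $\bigcup_{b\in\mathfrak B}\cM(b)$ exists if and only if there is an envelope $b^*$ with $b=O(b^*)$ for every $b\in\mathfrak B$. No selector is consistent under Assumption~\ref{as:model} alone.
\end{theorem}

Part (ii) uses only models with independent vectors, densities, known margins and $K\in\{2,3\}$. Thus even the choice between two given values of $K$ cannot be made consistently, although the whole partition is recovered once that choice is supplied. On the other hand, $b^*(r)=1/(1+\log r)$ handles all polynomial rates at once. The silhouette has a narrower range.

\begin{theorem}[Exact range of the silhouette]\label{thm:sil}
Let $b$ be an envelope and let Assumption~\ref{as:thr} hold. Then $\widehat K_T^{\rm sil}$ is consistent on $\cM^\circ(b)$ if and only if
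\begin{equation}\label{eq:crit}
b(r_T)^2=o(\sigma_T).
\end{equation}
If \eqref{eq:crit} holds, then $\pr(\widehat\cP_T^{\rm sil}=\cP)\to1$ throughout $\cM^\circ(b)$. If it fails, then for every $\alpha>0$ some model in $\cM^\circ(b)$ has $K=2$ and $\limsup\pr(\widehat K_T^{\rm sil}=3)\ge1-\alpha$. If $b(r_T)^2/\sigma_T\to\infty$, some such model has $\pr(\widehat K_T^{\rm sil}=3)\to1$.
\end{theorem}

The square has a simple explanation. Suppose that one group contains two subgroups whose laws differ by $b(r_T)$ at the threshold. The true partition has a loss $L$ of order $b(r_T)$, and the partition that splits the group has a loss of order $\sigma_T/b(r_T)$. For $b(r)=r^{-\rho}$, condition \eqref{eq:crit} reads $\ell_T=o(\ell_T^{\rm crit})$, where
\[
\ell_T^{\rm crit}=
\begin{cases}
T^{4\rho/(4\rho+1)},&p=2,\\
(T^{4\rho}\log T)^{1/(4\rho+1)},&p=3,\\
T^{2\rho(p-1)/\{2\rho(p-1)+1\}},&p\ge4.
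\end{cases}
\]
In particular, no choice $\ell_T=T^a$ with $0<a<1$ makes the silhouette consistent for all $\rho>0$.

Finally, we let the groups approach each other. For an envelope $b$ and large $T$, define $r_T^*\in[1,T]$ and $\varepsilon_T$ by
\begin{equation}\label{eq:eps}
\varepsilon_T=b(r_T^*)=(r_T^*/T)^{1/2}.
\end{equation}
Then $r_T^*$ satisfies Assumption~\ref{as:thr}, and $\varepsilon_T=T^{-\rho/(2\rho+1)}$ when $b(r)=r^{-\rho}$. A sequence of models $P_T\in\cM^\circ(b)$ is \emph{admissible} if the constant in $\beta_{P_T}\le Cb$ and the constant $\eta$ do not depend on $T$. The sample of size $T$ is then drawn from $P_T$.

\begin{theorem}[Resolution in the bivariate case]\label{thm:res}
Let $p=2$, let $b$ be an envelope and let $0<\Delta_T\to0$. Statements about separation refer to all large $T$.

\noindent(i) Suppose that $\Delta_T/\varepsilon_T\to\infty$. With threshold $r_T^*$, cutting the single-linkage dendrogram at height $\Delta_T/2$ gives a selector consistent on $\cM(b)$. It recovers $\cP$ with probability tending to one along every admissible sequence with separation at least $\Delta_T$.

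\noindent(ii) Suppose that $\Delta_T/\varepsilon_T\to0$. For every selector consistent on $\cM^\circ(b)$ and every $\alpha\in(0,1)$, there is an admissible sequence with separation $\Delta_T$ along which $\limsup\pr(\widehat K_T=K)\le\alpha$. The bias of these models is zero above a fixed level. Along the same sequence, $\pr(\widehat\cP_{T,K}=\cP)\to1$ for $r_T=\log T$, provided that $T\Delta_T^2/\log T\to\infty$.

\noindent(iii) If $\Delta_T^2/\varepsilon_T\to\infty$ and $r_T=r_T^*$, then $\pr(\widehat\cP_T^{\rm sil}=\cP)\to1$ along every admissible sequence with separation at least $\Delta_T$. If $\Delta_T^2/\varepsilon_T\to0$, there is an admissible sequence with separation $\Delta_T$ along which $\pr(\widehat\cP_T^{\rm sil}=\cP)\to0$ for every threshold satisfying Assumption~\ref{as:thr}.
\end{theorem}

Part (ii) measures the cost of not knowing $K$. With $K$ known, a single procedure is consistent under Assumption~\ref{as:model} alone and has a nearly parametric resolution on these bias-free models. With $K$ unknown, protection against a bias $b$ limits the resolution to $\varepsilon_T$ even when that bias is absent.

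The proof of Lemma~\ref{lem:size} is in Section~\ref{sec:size} of the Supplementary Material. Section~\ref{sec:constr} constructs the models used for the lower bounds, and Section~\ref{sec:proofs} proves the theorems.

\section{Application to Gumbel--Hougaard and Joe Copulas}

The failure of the silhouette also occurs for standard families. The bivariate Gumbel--Hougaard and Joe copulas with parameter $\phi>1$ are
\[
\exp\bigl[-\{(-\log u_1)^\phi+(-\log u_2)^\phi\}^{1/\phi}\bigr]
\quad\text{and}\quad
1-\bigl(\bar u_1^\phi+\bar u_2^\phi-\bar u_1^\phi\bar u_2^\phi\bigr)^{1/\phi},
\]
where $\bar u_j=1-u_j$. For equal $\phi$ they have the same logistic angular measure. Here and in the proofs, $\{I_1,I_2,I_3\}$ is a fixed partition of $\{1,\ldots,n\}$ into sets of size at least two.

\begin{proposition}[A transition at $T^{4/5}$]\label{prop:ex}
Let the vectors be independent and bivariate, with the Gumbel--Hougaard copula with $\phi=2$ on $I_1$, the Joe copula with $\phi=2$ on $I_2$ and the Joe copula with $\phi=3$ on $I_3$. Then $K=2$ and, under Assumption~\ref{as:thr},
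\[
\pr(\widehat K_T^{\rm sil}=2)\to1\ \text{ if }\ \ell_T/T^{4/5}\to0,
\qquad
\pr(\widehat K_T^{\rm sil}=3)\to1\ \text{ if }\ \ell_T/T^{4/5}\to\infty .
\]
\end{proposition}

In the second regime all the dissimilarities are still consistent and $\widehat\cP_{T,2}$ is still correct with probability tending to one. Only the selection step fails. The proof is in Section~\ref{sec:ex}.

\section{Conclusion}

Knowledge of $K$ is what allows the consistency theorem of \citet{gsr} to hold without any rate for the bias. When $K$ is unknown, a common envelope is necessary and sufficient for consistent selection over a family of bias rates. On regular models, the silhouette tolerates a bias up to the square root of the sampling noise and no further. In dimension two it also loses a square root in resolution relative to a dendrogram cut tuned to the envelope.

The results keep $n$, $p$ and $M$ fixed and assume independence over time. The lower bounds in Theorems~\ref{thm:exist}(ii) and~\ref{thm:res}(ii) cover all procedures, including those with data-driven thresholds, whereas the statements on the silhouette concern a common deterministic threshold. We have not determined the optimal resolution for $p\ge3$, or the limiting selection probabilities in Proposition~\ref{prop:ex} when $\ell_T\asymp T^{4/5}$.

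\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

We write $r,\ell,\sigma$ for $r_T,\ell_T,\sigma_T$ when no confusion can arise. Positive constants $c,C$ may change from line to line.

\section{Size of the empirical dissimilarities}\label{sec:size}

Let $\sigma(N)$ denote $\sigma_T$ with $\ell_T$ replaced by $N$. We use two published results.

\begin{itemize}
\item[(F1)] The empirical measure of $N\ge2$ independent draws from any law on $\mathcal B_M$ is at expected $W_1$-distance at most $C\sigma(N)$ from that law, with $C$ depending only on $p$ and $M$ \citep{bobkov}.
\item[(F2)] Let $p\ge3$, and take two independent uniform samples of size $N$ in a fixed cube of $\Rset^{p-1}$. With probability tending to one, every perfect matching between them has total length at least $cN\sigma(N)$.
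\end{itemize}
For $p=3$, (F2) is the theorem of \citet{akt}. For $p\ge4$ it is elementary: for small $c$, the balls of radius $cN^{-1/(p-1)}$ around the first sample cover at most half of the cube, so at least a third of the second sample falls outside them with probability tending to one.

\begin{proof}[Proof of Lemma~\ref{lem:size}]
All estimates below depend on the model only through the constants in the statement. We fix $i$ and omit it from the notation for the observations.

\medskip\noindent\textit{Step 1: Errors of the rank transformation.}

Let $e_m^{(j)}=|\log(\widehat Z_t^{(j)}/Z_t^{(j)})|$ for the time $t$ of the $m$th largest value of component $j$. The decreasing order statistics of a standard Pareto sample are jointly distributed as $(\Gamma_{T+1}/\Gamma_m)_{m\le T}$, where $\Gamma_m$ is the $m$th partial sum of independent standard exponential variables. In this representation,
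\[
e_m^{(j)}\le|\log(\Gamma_m/m)|+|\log\{\Gamma_{T+1}/(T+1)\}| .
\]
The variable $\log(\Gamma_m/m)$ has mean and variance $O(1/m)$, so $\E e_m^{(j)}\le Cm^{-1/2}$. Doob's inequality for the reversed martingale $\Gamma_m/m$ gives $\pr(\sup_{m\ge m_0}|\Gamma_m/m-1|>x)\le1/(m_0x^2)$. With $m_0=\lfloor\ell/4\rfloor$, it follows that
\begin{equation}\label{eq:rank}
\zeta:=\max_j\max_{m\ge m_0}e_m^{(j)}=\Op(\ell^{-1/2}),
\qquad
\sum_j\sum_{m\le m_0}e_m^{(j)}=\Op(\ell^{1/2}).
\end{equation}
Moreover, each of the $m_0$ largest values of component $j$ satisfies
\begin{equation}\label{eq:top}
\widehat Z_t^{(j)}>4r,\qquad Z_t^{(j)}>4re^{-\zeta}.
\end{equation}

\medskip\noindent\textit{Step 2: Upper bounds.}

Let $\mathcal T=\{t:R_t>r\}$ and $\widehat{\mathcal T}=\{t:\widehat R_t>r\}$. The size of $\mathcal T$ is binomial with mean between $\ell$ and $p^2\ell$. By (F1), the empirical distribution $\widetilde G$ of $\Pi_M\cA(\Theta_t)$, $t\in\mathcal T$, satisfies $W_1(\widetilde G,G_{i,r})=\Op(\sigma)$.

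Suppose that $\zeta\le1$. By \eqref{eq:top}, a time at which some component takes one of its $m_0$ largest values belongs to both $\mathcal T$ and $\widehat{\mathcal T}$. At every other time, $|\log(\widehat R_t/R_t)|\le\zeta$. Therefore
\[
\mathcal T\triangle\widehat{\mathcal T}\subset\{t:|\log(R_t/r)|\le\zeta\}.
\]
For $0<x\le1/3$,
\[
T\pr\{|\log(R/r)|\le x\}\le T\{\pr(R>re^{-2x})-\pr(R>re^{x})\}.
\]
The right side is at most $C\ell\{x+b(r)\}$ in case (i), and at most $C\ell x$ in case (ii). Taking $x$ to be a large multiple of $\ell^{-1/2}$ and using \eqref{eq:rank} and Markov's inequality, we find that $|\mathcal T\triangle\widehat{\mathcal T}|/\ell$ is $\Op\{\ell^{-1/2}+b(r)\}$ in case (i) and $\Op(\ell^{-1/2})$ in case (ii).

Couple $\widehat G_i$ and $\widetilde G$ by matching the two points of each time in $\mathcal T\cap\widehat{\mathcal T}$ with mass $1/\max(|\mathcal T|,|\widehat{\mathcal T}|)$, and the remaining mass arbitrarily. The two points of time $t$ are at distance at most $\sum_j|\log(\widehat Z_t^{(j)}/Z_t^{(j)})|$. Hence
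\[
|\mathcal T|\,W_1(\widehat G_i,\widetilde G)\le\sum_j\sum_{m\le m_0}e_m^{(j)}+p\zeta|\mathcal T|+2M|\mathcal T\triangle\widehat{\mathcal T}| .
\]
This proves (ii). It also proves (i), since there $W_1(G_{i,r},G_i)\le Cb(r)$.

\medskip\noindent\textit{Step 3: Exchanges that preserve the margins.}

For (iii), we use an analogue of the moves that preserve the margins of a contingency table \citep{diaconis}. Assumption~\ref{as:nd} remains valid when $\eta$ is decreased. We may thus assume that $\eta\le1/10$ and that all log-ratio vectors in $[-2\eta,2\eta]^{p-1}$ have Aitchison coordinates in $\mathcal B_M$.

Put $D_t=(Z_{i,t}^{(1)},Z_{l,t})$. When $D_t\in E$, the conditional law of $w_t$ is a mixture that gives weight $\eta(2\eta)^{p-1}$ to the uniform law on $[-\eta,\eta]^{p-1}$. On an enlarged probability space, call $t$ \emph{marked} if $D_t\in E$ and this component is chosen. Times are marked independently, with a probability of order $1/r$. Given the marks, all the $D_t$ and the unmarked $w_t$, the marked $w_t$ are independent and uniform on the cube.

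Given the marks, the variables $x_t=\log(Z_t^{(1)}/r)$ at marked times are independent and identically distributed on $[\log2,\log3]$. Their density is at most $1/\eta$, because $Z^{(1)}$ is standard Pareto and $\pr(D_t\in E)\ge\eta/r$. Arrange the marked times in consecutive disjoint pairs. For a pair $(s,t)$, put $h=x_s-x_t$, and let $\gamma=\eta^2/32$. The range of $x_t$ is covered by at most $8/\eta$ intervals of length $\eta/8$, so $\pr(|h|\le\eta/8)\ge\eta/8$ by the Cauchy--Schwarz inequality. Also $\pr(|h|<\gamma)\le2\gamma/\eta$. Thus
\[
\pr(\gamma\le|h|\le\eta/8)\ge\eta/16 .
\]

Exchanging components $2,\ldots,p$ of vector $i$ between times $s$ and $t$ acts as
\[
(w_s,w_t)\longmapsto(w_t-h\mathbf 1,\ w_s+h\mathbf 1),\qquad \mathbf 1=(1,\ldots,1).
\]
This involution preserves Lebesgue measure. With $Q=[-\gamma/8,\gamma/8]^{p-1}$, it interchanges the sets
\[
S_1=Q\times(Q+\tfrac\eta2\mathbf 1),\qquad
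S_0=\{Q+(\tfrac\eta2-h)\mathbf 1\}\times(Q+h\mathbf 1).
\]
If $\gamma\le|h|\le\eta/8$, all four cubes lie in $[-\eta,\eta]^{p-1}$, and the three translated cubes are at distance at least $7\gamma/8$ from the origin in the maximum norm.

Call the pair \emph{active} if $\gamma\le|h|\le\eta/8$ and $(w_s,w_t)\in S_0\cup S_1$. Pairs are active independently, with probability bounded away from zero, so the number of active pairs lies in $[c\ell,C\ell]$ with probability tending to one. Describe the $m$th active pair by its state $\omega_m\in\{0,1\}$, defined by $(w_s,w_t)\in S_{\omega_m}$, and by the point of $S_1$ in its orbit under the involution. Let $\xi_m\in Q$ be the first component of that point. Given the set of active pairs, the $\xi_m$ are independent and uniform on $Q$.

Let $\mathcal F$ be generated by the marks, all the $D_t$, the set of active pairs, their orbits, and the $w_t$ at all other times. Given $\mathcal F$, the $\omega_m$ are independent fair coins. Replace them by new independent fair coins $\omega_m'$, and let $\widehat G_i'$ be computed from the modified sample. Then $\widehat G_i$ and $\widehat G_i'$ are independent and identically distributed given $\mathcal F$, whereas $\widehat G_l$ is $\mathcal F$-measurable. By Jensen's inequality and the triangle inequality,
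\begin{equation}\label{eq:sym}
\pr(\widehat d_{il}\le x)^2\le\E\bigl\{\pr(\widehat d_{il}\le x\mid\mathcal F)^2\bigr\}\le\pr\{W_1(\widehat G_i,\widehat G_i')\le2x\}.
\end{equation}

\medskip\noindent\textit{Step 4: Lower bound.}

The exchanges leave the set of values of each component unchanged. They therefore alter neither $\zeta$ nor the ranks at times outside the active pairs. Work on the event $\zeta\le\gamma/16$, whose probability tends to one.

All components at active times are at most $3re^{\eta}<4re^{-\zeta}$. By \eqref{eq:top}, their logarithmic rank errors are at most $\zeta$ in either state. Hence these times always belong to $\widehat{\mathcal T}$, because $\widehat Z_t^{(1)}\ge2re^{-\zeta}>r$, and their rank-based log-ratio vectors are within $2\zeta\le\gamma/8$ of the true ones in the maximum norm. In particular, $\Pi_M$ does not move the corresponding points. The rank-based version $\widehat\xi_m$ of $\xi_m$ lies in $2Q$, and those of the other three points of the orbit lie outside $4Q$.

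The set $\widehat{\mathcal T}$ is thus the same for both samples. It has at most $2p^2\ell$ elements, since $\widehat R_t>r$ forces $\widehat Z_t^{(j)}>r/p$ for some $j$. Consequently, every Lipschitz function $f$ vanishing outside $4Q$ satisfies
\begin{equation}\label{eq:dual}
\Bigl|\sum_m(\omega_m-\omega_m')f(\widehat\xi_m)\Bigr|\le C\operatorname{Lip}(f)\,\ell\,W_1(\widehat G_i,\widehat G_i').
\end{equation}
Fix a Lipschitz function $f_0$ equal to one on $2Q$ and to zero outside $4Q$.

If $p=2$, take $f=f_0$. The left side of \eqref{eq:dual} is $|\sum_m(\omega_m-\omega_m')|$. By the central limit theorem, it is at most $x\ell^{1/2}$ with probability at most $Cx+o(1)$. Together with \eqref{eq:sym}, this proves (iii).

If $p\ge3$, let $N_\pm$ be the number of indices with $\omega_m-\omega_m'=\pm1$, and put $N=\min(N_+,N_-)$. Then $N\ge c\ell$ with probability tending to one, and $|N_+-N_-|=\Op(\ell^{1/2})$. Apply (F2) to the first $N$ points $\xi_m$ of each sign. By Kantorovich--Rubinstein duality, with probability tending to one there is a $1$-Lipschitz function $f_1$ on $\Rset^{p-1}$, with $f_1(0)=0$, whose signed sum over these $2N$ points is at least $c\ell\sigma$. The function $f=f_0f_1$ has supremum norm and Lipschitz constant at most $C$. Including the $|N_+-N_-|$ remaining points changes the sum by $\Op(\ell^{1/2})$. Replacing each $\xi_m$ by $\widehat\xi_m$ changes it by at most $C\ell\zeta=\Op(\ell^{1/2})$. Since $\ell^{1/2}=o(\ell\sigma)$, inequality \eqref{eq:dual} gives $W_1(\widehat G_i,\widehat G_i')\ge c\sigma$ with probability tending to one, and \eqref{eq:sym} completes the proof.
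\end{proof}

\section{Construction of the models}\label{sec:constr}

We use a scale mixture whose dependence parameter varies with the scale. As in the trivariate simulation of \citet{gsr}, an alternating polynomial distinguishes the angular measures. Let
\[
\psi(v)=(v_2-v_1)(1+3v_1v_2)/16,\qquad v\in[-1,1]^p .
\]
Then $|\psi|\le1/2$, the integral of $\psi$ over either $v_1$ or $v_2$ is zero, and $\psi$ changes sign when $v_1$ and $v_2$ are exchanged. Choose $\tau\in(0,1/2]$ so small that $\cA(y/\|y\|_1)\in\mathcal B_M$ for all $y\in[1-\tau,1+\tau]^p$.

A \emph{profile} is a measurable function $u:[1,\infty)\to[0,1]$ with a limit $u(\infty)$. Let $S$ be standard Pareto. Given $S=s$, let $V$ have density $1+u(s)\psi$ with respect to the uniform law on $[-1,1]^p$. Put $Y^{(j)}=1+\tau V^{(j)}$, and let $F_u$ be the law of $X=SY$. Write $G_r^u$ and $G^u$ for its projected angular laws at level $r$ and in the limit.

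\begin{lemma}[Properties of the construction]\label{lem:constr}
There are positive constants $\kappa,\eta,C$, depending only on $p$ and $M$, such that the following hold for all profiles $u,u'$ and all $r\ge5p$.

\noindent(a) The margins of $F_u$ do not depend on $u$, and $\pr(R>r)=p/r$. Independent vectors with laws of this form satisfy Assumption~\ref{as:nd} with constant $\eta$.

\noindent(b) The standardized vector is regularly varying. Its angular measure lies on the open simplex and depends only on $u(\infty)$. Moreover,
\[
W_1(G^u,G^{u'})=\kappa|u(\infty)-u'(\infty)|,\qquad
W_1(G_r^u,G^u)\le C\sup_{s\ge r/(2p)}|u(s)-u(\infty)| .
\]

\noindent(c) If $u$ is non-increasing, then $W_1(G_r^u,G_r^0)\ge u(2r)/C$.

\noindent(d) The total variation distance between $F_u^{\otimes N}$ and $F_{u'}^{\otimes N}$ is at most
\[
\Bigl[N\int_1^\infty\{u(s)-u'(s)\}^2s^{-2}\,ds\Bigr]^{1/2}.
\]
\end{lemma}

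\begin{proof}
Given $S$, each $Y^{(j)}$ is uniform with mean one. The margins are therefore free of $u$, and $\pr(X^{(j)}>z)=1/z$ for $z\ge3/2$. Thus $Z^{(j)}=X^{(j)}$ whenever either exceeds $3/2$. If $\|X\|_1$ or $\|Z\|_1$ exceeds $5p$, some component exceeds $5$. Then $S>10/3$, all components exceed $3/2$, and $Z=X$.

Let $\E_0$ denote expectation for uniform $V$, and put $\bar u(x)=x\int_x^\infty u(s)s^{-2}\,ds$. Integrating over $S$ gives, for bounded $f$,
\begin{equation}\label{eq:polar}
\E\{f(\Theta);R>r\}=\frac1r\,\E_0\Bigl[f\Bigl(\frac Y{\|Y\|_1}\Bigr)\|Y\|_1\Bigl\{1+\bar u\Bigl(\frac r{\|Y\|_1}\Bigr)\psi(V)\Bigr\}\Bigr].
\end{equation}
For $f=1$ the term containing $\psi$ vanishes by antisymmetry, so $\pr(R>r)=p/r$. Since $1\le\|Y\|_1\le2p$, formula \eqref{eq:polar} yields regular variation and the inequality in (b). The limit is affine in $u(\infty)$, so duality gives the equality in (b) for some $\kappa\ge0$.

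The maximum of $\log(Y^{(1)}/Y^{(2)})$ is attained only when $(V^{(1)},V^{(2)})=(1,-1)$, where $\psi=1/4$. Choose $c_0$ so slightly below this maximum that $\psi(V)>0$ whenever $\log(Y^{(1)}/Y^{(2)})>c_0$. The function $f(\theta)=\{\log(\theta^{(1)}/\theta^{(2)})-c_0\}_+$ is Lipschitz in Aitchison coordinates and bounded on the support. For non-increasing $u$ we have $\bar u(x)\ge u(2x)/2$, so that $\bar u(r/\|Y\|_1)\ge u(2r)/2$. Inserting $f$ in \eqref{eq:polar} proves (c). Taking $u\equiv1$ shows that $\kappa>0$.

Given $Z^{(1)}=z\in[2r,3r]$, the density of $V$ with respect to the uniform law is
\[
y_1\{1+u(z/y_1)\psi(v)\}\ge1/4,\qquad y_1=1+\tau v_1 .
\]
For uniform $V$, the vector $(\log(Y^{(j)}/Y^{(1)}))_{j\ge2}$ has a density bounded away from zero near the origin. As $\pr(2r\le Z^{(1)}\le3r)=1/(6r)$, this completes (a).

Finally, the chi-square divergence between the two laws of $(S,V)$ is at most $\frac12\int(u-u')^2s^{-2}ds$, because $\psi^2/(1+u'\psi)\le1/2$. It bounds the Kullback--Leibler divergence, and Pinsker's inequality gives (d).
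\end{proof}

Let $P_u$ be the model with independent vectors of law $F_0$ on $I_1$, $F_u$ on $I_2$ and $F_1$ on $I_3$. It is regular. It has $K=2$ if $u(\infty)=0$. If $0<u(\infty)\le1/2$, it has $K=3$ and separation $\kappa u(\infty)$.

\section{Consistency and inconsistency of the selectors}\label{sec:proofs}

A \emph{prefix} is a finite sequence $\pi=(\pi_0,\ldots,\pi_{J-1})$ of rational numbers in $[0,1]$. Write $P_{\pi,\delta}$ for the model $P_u$ whose profile equals $\pi_j$ on $[2^j,2^{j+1})$ for $j<J$ and equals $\delta$ on $[2^J,\infty)$. By Lemma~\ref{lem:constr}, its bias is zero above a level that depends only on $J$ and $p$.

For an envelope $b$, let $\mathcal U_b$ be the set of profiles that take a constant value $u_j\in[0,b(2^j)]$ on each interval $[2^j,2^{j+1})$, $j\ge0$. For $u\in\mathcal U_b$, the model $P_u$ belongs to $\cM^\circ(b)$ and has $K=2$. In the next lemma, $\varepsilon_T$ is defined by \eqref{eq:eps} for every $p$.

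\begin{lemma}[A third group can be hidden]\label{lem:baire}
Let $\widehat K_T$ be a selector and $\Lambda\subset(0,1)$ a countable set. Suppose that every $u\in\mathcal U_b$ satisfies $\liminf P_u(\widehat K_T=2)>q$ for some $q\in\Lambda$. Then there are $q\in\Lambda$, a prefix $\pi$ and $T_0$ such that
\[
P_{\pi,\delta}(\widehat K_T=2)\ge q-n^{1/2}\delta/\varepsilon_T,\qquad T\ge T_0,\quad 0<\delta\le1/2 .
\]
\end{lemma}

\begin{proof}
In the product topology, $\mathcal U_b$ is compact and metrizable. By Lemma~\ref{lem:constr}(d), the map $u\mapsto P_u(\widehat K_T=2)$ is continuous for each $T$. The countably many closed sets
\[
\{u\in\mathcal U_b:P_u(\widehat K_T=2)\ge q\text{ for all }T\ge T_0\},\qquad q\in\Lambda,\quad T_0\in\mathbb N,
\]
cover $\mathcal U_b$. By Baire's theorem, one of them has non-empty interior. It then contains every element of $\mathcal U_b$ that begins with a certain prefix $\pi$, with $\pi_j\le b(2^j)$ for $j<J$. We may increase $T_0$ so that \eqref{eq:eps} is defined for $T\ge T_0$.

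The claim is trivial for $\delta>\varepsilon_T$. Otherwise, let $u$ begin with $\pi$, and for $j\ge J$ put $u_j=\delta$ if $2^j\le r_T^*$ and $u_j=0$ if $2^j>r_T^*$. Since $\delta\le b(r_T^*)$, we have $u\in\mathcal U_b$, and hence $P_u(\widehat K_T=2)\ge q$. The profiles of $P_u$ and $P_{\pi,\delta}$ differ only above $r_T^*$, and there by at most $\delta$. By Lemma~\ref{lem:constr}(d), the laws of the two samples are within total variation distance $(nT\delta^2/r_T^*)^{1/2}=n^{1/2}\delta/\varepsilon_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
\textit{Step 1: Sufficiency.}
By Lemma~\ref{lem:size}(i), within-group dissimilarities are $\Op\{\sigma+b^*(r)\}$, which is negligible compared with the cutting height. Between-group dissimilarities converge in probability to positive limits, and the height tends to zero. This proves (i).

\medskip\noindent\textit{Step 2: The envelope of a selector.}
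For a prefix $\pi$ and a rational $q\in(0,1)$, define
\[
a_T(\pi,q)=\inf\bigl\{1/m:\ m\in\{2,3,\ldots\},\ P_{\pi,1/m}(\widehat K_T=2)\le q/2\bigr\},\qquad\inf\varnothing=1 .
\]
Each $P_{\pi,1/m}$ has $K=3$ and eventually zero bias. The hypothesis in (ii) therefore gives $a_T(\pi,q)\to0$. Enumerate the pairs as $(\pi^{(k)},q_k)_{k\ge1}$, and put
\[
a_T=\max\Bigl\{\frac1T,\ \sum_k2^{-k}a_T(\pi^{(k)},q_k)\Bigr\},
\qquad
b^*(x)=\sup_{T\ge1}a_T\min(1,T/x).
\]
Then $a_T\to0$, and so $b^*(x)\to0$. The function $b^*$ takes values in $(0,1]$ and is non-increasing, while $xb^*(x)$ is non-decreasing. Hence $b^*$ is an envelope. Every pair satisfies $a_T(\pi,q)=O\{b^*(T)\}$.

\medskip\noindent\textit{Step 3: Necessity.}
Let $b$ be an envelope such that $\liminf P_u(\widehat K_T=2)>0$ for every $u\in\mathcal U_b$. Apply Lemma~\ref{lem:baire} with $\Lambda=\mathbb Q\cap(0,1)$. For the resulting $(\pi,q)$ and all large $T$,
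\[
a_T(\pi,q)\ge\frac{q\,\varepsilon_T}{2n^{1/2}}\ge\frac{q\,b(T)}{2n^{1/2}},
\]
because $r_T^*\le T$. Thus $b=O(b^*)$ along the integers, and hence on $[1,\infty)$ by the properties of envelopes. The contrapositive is (ii).

The equivalence follows from (i) and (ii), since every $\cM(b)$ contains the regular models with eventually zero bias. For the last assertion, apply (ii) with $b=(b^*)^{1/2}$.
\end{proof}

For a partition $\cQ$ with at least two blocks and no singleton, let $d_-$ and $d_+$ be the smallest and largest dissimilarities between distinct members of one block. Let $\dsep$ be the smallest dissimilarity between members of different blocks. Part (a) of the next lemma is the separation argument of \citet{gsr}, extended to local optima of the medoid objective.

\begin{lemma}[A deterministic criterion]\label{lem:det}
(a) If $nd_+<\dsep$, then $\widehat\cP_{T,|\cQ|}=\cQ$ and $L(\cQ)\le nd_+/\dsep$.

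\noindent(b) If $2Mn^2d_+<\dsep^2$ and $nd_+^2<d_-\dsep$, then $\widehat\cP_T^{\rm sil}=\cQ$.
\end{lemma}

\begin{proof}
(a) Consider a linkage algorithm whose current clusters refine $\cQ$. As long as more than $|\cQ|$ clusters remain, two of them lie in one block and have linkage at most $d_+$. Linkages across blocks are at least $\dsep$, so the next merge is within a block.

If a set of $|\cQ|$ medoids misses a block, it has two medoids in another. Move one of these two to a point of the missed block. The cost of that point falls by at least $\dsep$. By the triangle inequality, the cost of any other point rises by at most $d_+$. This is an improvement, so there must be one medoid in each block, and nearest-medoid assignment gives $\cQ$. Finally, $A_i\le d_+<\dsep\le B_i$, so $1-s_i=A_i/B_i\le d_+/\dsep$.

(b) Since $\dsep\le2M$, the first inequality implies the condition in (a). The second implies $d_->0$. Let $\cQ'\ne\cQ$ have at least two blocks. All terms of $L(\cQ')$ are non-negative, and $1-s_i\ge\min(1,A_i/B_i)$ when $A_i>0$.

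If a block of $\cQ'$ contains indices $i,l$ from different blocks of $\cQ$, then $A_i\ge\dsep/n$ and $B_i\le2M$. Hence $L(\cQ')\ge\dsep/(2Mn)$. Otherwise $\cQ'$ strictly refines $\cQ$. Take $i$ in a block of $\cQ$ that is split. Either $i$ is a singleton of $\cQ'$, or $A_i\ge d_-$ and $B_i\le d_+$. Hence $L(\cQ')\ge d_-/d_+$. In both cases $L(\cQ')>nd_+/\dsep\ge L(\cQ)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sil}]
\textit{Step 1: Sufficiency.}
Take $\cQ=\cP$. By Lemma~\ref{lem:size}, $d_+=\Op\{\sigma+b(r)\}$ and $\sigma/d_-=\Op(1)$, while $\dsep$ converges in probability to the positive separation. Under \eqref{eq:crit},
\[
d_+^2/d_-=\Op\{\sigma+b(r)^2/\sigma\}
\]
tends to zero in probability, and so does $d_+$. Lemma~\ref{lem:det}(b) applies with probability tending to one.

\medskip\noindent\textit{Step 2: Necessity.}
For $\lambda\ge1$, take $u=\min(1,\lambda b)$. Then $P_u\in\cM^\circ(b)$ and $K=2$. We apply Lemma~\ref{lem:det} to the wrong partition $\cQ=\{I_1,I_2,I_3\}$. Vectors in one block have the same law, so Lemmas~\ref{lem:size}(ii), (iii) and~\ref{lem:constr}(a) give
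\[
d_+=\Op(\sigma),\qquad\sigma/d_-=\Op(1),
\]
with bounds that do not depend on $\lambda$. By Lemma~\ref{lem:constr}(c), $W_1(G_r^u,G_r^0)\ge c\lambda b(r)$ for large $T$, where $c$ does not depend on $\lambda$. The distances from both measures to $G_r^1$ tend to $\kappa$. Therefore
\[
\dsep\ge c\lambda b(r)-\Op(\sigma).
\]

If \eqref{eq:crit} fails, then $b(r)^2\ge c_1\sigma$ along a subsequence, for some $c_1>0$. Along it, $\dsep^2\ge c^2\lambda^2c_1\sigma/4$ with probability tending to one. The second inequality of Lemma~\ref{lem:det}(b) then holds with probability tending to one, since $d_+^2/d_-=\Op(\sigma)$. For $\lambda$ large enough, the first holds with probability at least $1-\alpha+o(1)$. When both hold, $\widehat K_T^{\rm sil}=3$. If $b(r)^2/\sigma\to\infty$, both hold with probability tending to one for $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
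\textit{Step 1: Attainable separations.}
At $r=r_T^*$ we have $\sigma=b(r)=\varepsilon_T$. Lemma~\ref{lem:size}(i) gives $\widehat d_{il}=W_1(G_i,G_l)+\Op(\varepsilon_T)$, under a fixed model in $\cM(b)$ and along admissible sequences. This proves (i).

For $\cQ=\cP$ along an admissible sequence, Lemma~\ref{lem:size} also shows that $d_+$ and $d_+^2/d_-$ are $\Op(\varepsilon_T)$. If the separation is at least $\Delta_T$ and $\Delta_T^2/\varepsilon_T\to\infty$, then $\dsep\ge\Delta_T/2$ and Lemma~\ref{lem:det}(b) applies, with probability tending to one. This is the first half of (iii).

\medskip\noindent\textit{Step 2: Arbitrary selectors.}
Apply Lemma~\ref{lem:baire} with $\Lambda=\{1-\alpha\}$, and take $P_T=P_{\pi,\Delta_T/\kappa}$ for large $T$. This sequence is admissible, has $K=3$ and separation $\Delta_T$, and has zero bias above a fixed level. If $\Delta_T/\varepsilon_T\to0$, then $P_T(\widehat K_T=2)\ge1-\alpha-o(1)$.

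With $r_T=\log T$, Lemma~\ref{lem:size}(ii) gives $\widehat d_{il}=W_1(G_i,G_l)+\Op\{(\log T/T)^{1/2}\}$ along this sequence. Lemma~\ref{lem:det}(a) yields the last assertion of (ii).

\medskip\noindent\textit{Step 3: Failure of the silhouette.}
Suppose that $\Delta_T^2/\varepsilon_T\to0$. Take independent vectors, with profile $0$ for vector $1$, profile $b$ for vector $2$, constant profile $\Delta_T/\kappa$ for vectors $3$ and $4$, and profile $1$ for the others. For large $T$ the groups are $\{1,2\}$, $\{3,4\}$ and $\{5,\ldots,n\}$. The sequence is admissible with separation $\Delta_T$.

For any threshold satisfying Assumption~\ref{as:thr}, put $e_T=\sigma+b(r)$. Then $e_T\to0$, and $e_T\ge\varepsilon_T$ by \eqref{eq:eps} and monotonicity. Lemmas~\ref{lem:constr}(c) and~\ref{lem:size}(ii) give $cb(r)\le\widehat d_{12}+\Op(\sigma)$. With Lemma~\ref{lem:size}(iii), this shows that $e_T/\widehat d_{12}=\Op(1)$. In the true partition, $A_1=\widehat d_{12}$ and $B_1=\Op(\Delta_T+e_T)$. Hence
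\[
1/L(\cP)=\Op\{(\Delta_T+e_T)/e_T\}.
\]
For $\cQ=\{\{1,2,3,4\},\{5,\ldots,n\}\}$, we have $d_+=\Op(\Delta_T+e_T)$ and $\dsep\to\kappa$ in probability. By Lemma~\ref{lem:det}(a), $\cQ$ is a candidate with probability tending to one, and $L(\cQ)=\Op(\Delta_T+e_T)$. Thus
\[
L(\cQ)/L(\cP)=\Op\{(\Delta_T+e_T)^2/e_T\},
\]
which tends to zero in probability. So $\cP$ is selected with probability tending to zero.
\end{proof}

\section{Gumbel--Hougaard and Joe copulas}\label{sec:ex}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\textit{Step 1: Expansion of the densities.}
For $z\in(0,\infty)^2$, put $x=1/z_1$, $y=1/z_2$ and $N=(x^\phi+y^\phi)^{1/\phi}$. The logistic exponent measure has density
\[
\lambda_\phi(z)=(\phi-1)(xy)^{\phi+1}N^{1-2\phi}.
\]
This density is homogeneous of degree $-3$ and has mass $2/r$ on $\{\|z\|_1>r\}$. The corresponding angular density is $h_\phi(\theta)=\lambda_\phi(\theta,1-\theta)/2$. On $(1,\infty)^2$, the densities of $Z$ under the Joe copula and under the Gumbel--Hougaard copula with $\phi=2$ are
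\begin{align*}
f_{\rm J}(z)&=(xy)^{\phi+1}U^{1/\phi-2}(\phi-1+U),& U&=x^\phi+y^\phi-x^\phi y^\phi,\\
f_{\rm G}(z)&=(xy)^2e^{\tilde x+\tilde y-\tilde N}\,\tilde x\tilde y\,\tilde N^{-3}(1+\tilde N),&\tilde N&=(\tilde x^2+\tilde y^2)^{1/2},
\end{align*}
where $\tilde x=-\log(1-x)$ and $\tilde y=-\log(1-y)$.

Let $\mu=\max(x,y)\le1/2$. Up to errors $O(\mu^2)$, the four factors of $f_{\rm G}/\lambda_2$ are
\[
1+x+y-N,\qquad1+\frac{x+y}2,\qquad1-\frac{3(x^3+y^3)}{2N^2},\qquad1+N .
\]
For the Joe copula, $U=O(\mu^\phi)$ and $U/N^\phi=1+O(\mu^\phi)$. Hence, for $\phi\in\{2,3\}$,
\begin{equation}\label{eq:exp}
\frac{f_{\rm J}}{\lambda_\phi}=1+O(\mu^2),\qquad
\frac{f_{\rm G}}{\lambda_2}=1+\frac32\,\frac{z_1+z_2}{z_1^2+z_2^2}+O(\mu^2).
\end{equation}

We also need a bound near the axes. Let $x\le y$ and $x\le1/2$. Then $\lambda_\phi\le(\phi-1)x^3$. If $y<1$, the inequalities $y^\phi\le U\le1$ give $f_{\rm J}\le\phi x^3$. The inequalities $\tilde N\ge\tilde y\ge y$, $\tilde x\le2x$ and $e^{\tilde x}\le2$ give $f_{\rm G}\le8x^3$. If $y\ge1$, both densities vanish. By symmetry, all these functions are $O(\|z\|_1^{-3})$ on $\{\|z\|_1\ge4\}$. In particular, $R$ has a density of order at most $s^{-2}$.

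\medskip\noindent\textit{Step 2: The model is regular with bias $O(1/r)$.}
By Step~1, each of the three densities $f$ satisfies
\[
|f(z)-\lambda_\phi(z)|\le C\|z\|_1^{-3}\bigl[\|z\|_1^{-1}+\{1+\min(z_1,z_2)\}^{-2}\bigr],\qquad\|z\|_1\ge4 .
\]
The integral of the right side over $\{\|z\|_1>r\}$ is $O(r^{-2})$. This proves regular variation and $\beta_P(r)=O(1/r)$. The value $h_\phi(1/2)=(\phi-1)2^{1/\phi}$ differs for $\phi=2$ and $\phi=3$, so Assumption~\ref{as:model} holds with $K=2$ for every $M$.

Given $Z^{(1)}=z$, the density of $w$ is $z^3e^wf(z,ze^w)$. It converges to $e^w\lambda_\phi(1,e^w)>0$, uniformly on compact sets, so Assumption~\ref{as:nd} holds by independence. Theorem~\ref{thm:sil} with $b(r)=1/r$ gives the first assertion.

\medskip\noindent\textit{Step 3: The first two copulas differ at order $1/r$.}
The density of $\Theta^{(1)}$ given $R>r$ is $\int_r^\infty f(s\theta,s(1-\theta))\,s\,ds/\pr(R>r)$, and $\pr(R>r)=2/r+O(r^{-2})$. By \eqref{eq:exp}, the difference between these conditional densities on $I_1$ and on $I_2$ is
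\[
\frac{h_2(\theta)}r\{g(\theta)+c_r\}+O(r^{-2}),\qquad g(\theta)=\frac3{4\{\theta^2+(1-\theta)^2\}},
\]
uniformly on compact subsets of $(0,1)$, where $c_r=O(1)$ does not depend on $\theta$.

Take a compact interval around $1/2$ whose Aitchison image lies in the interior of $\mathcal B_M$. Since $g$ is not constant there, some Lipschitz function $f_0$ supported in this interval has $\int f_0h_2=0$ and $\int f_0h_2g\ne0$. Testing against $f_0$ gives $W_1(G_{i,r},G_{l,r})\ge c/r$ for $i\in I_1$, $l\in I_2$ and large $r$.

For $\cQ=\{I_1,I_2,I_3\}$, Lemma~\ref{lem:size}(ii) and (iii) now give
\[
d_+=\Op(\sigma),\qquad\sigma/d_-=\Op(1),\qquad\dsep\ge c/r-\Op(\sigma).
\]
If $\ell_T/T^{4/5}\to\infty$, then $\sigma=o(r^{-2})$. By Lemma~\ref{lem:det}(b), $\widehat\cP_T^{\rm sil}=\cQ$ with probability tending to one.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ajtai et~al.(1984)]{akt}
Ajtai M, Koml\'os J, Tusn\'ady G (1984) On optimal matchings. Combinatorica 4:259--264

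\bibitem[Batool and Hennig(2021)]{batool}
Batool F, Hennig C (2021) Clustering with the average silhouette width. Comput Stat Data Anal 158:107190

\bibitem[Bernard et~al.(2013)]{bernard}
Bernard E, Naveau P, Vrac M, Mestre O (2013) Clustering of maxima: spatial dependencies among heavy rainfall in France. J Climate 26:7929--7937

\bibitem[Bobkov and Ledoux(2021)]{bobkov}
Bobkov SG, Ledoux M (2021) A simple Fourier analytic proof of the AKT optimal matching theorem. Ann Appl Probab 31:2567--2584

\bibitem[Carpentier and Kim(2014)]{carpentier}
Carpentier A, Kim AKH (2014) Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. Electron J Stat 8:2066--2110

\bibitem[Chen et~al.(2025)]{chen}
Chen L, Oesting M, Zhou C (2025) Clustering tails in high dimension. arXiv:2506.19414

\bibitem[Dembo and Peres(1994)]{dembo}
Dembo A, Peres Y (1994) A topological criterion for hypothesis testing. Ann Stat 22:106--117

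\bibitem[Deng et~al.(2025)]{deng}
Deng S, Tang H, Bai S (2025) On estimation and order selection for multivariate extremes via clustering. arXiv:2406.14535

\bibitem[Diaconis and Sturmfels(1998)]{diaconis}
Diaconis P, Sturmfels B (1998) Algebraic algorithms for sampling from conditional distributions. Ann Stat 26:363--397

\bibitem[Donoho(1988)]{donoho}
Donoho DL (1988) One-sided inference about functionals of a density. Ann Stat 16:1390--1420

\bibitem[Drees and Huang(1998)]{drees}
Drees H, Huang X (1998) Best attainable rates of convergence for estimators of the stable tail dependence function. J Multivariate Anal 64:25--47

\bibitem[Gasser et~al.(2026)]{gsr}
Gasser K, Segers J, Ragone F (2026) Clustering extremal dependence structures via Wasserstein distances between angular measures. arXiv:2610.21931

\bibitem[Hall and Welsh(1984)]{hall}
Hall P, Welsh AH (1984) Best attainable rates of convergence for estimates of parameters of regular variation. Ann Stat 12:1079--1084

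\bibitem[Le~Cam and Schwartz(1960)]{lecam}
Le Cam L, Schwartz L (1960) A necessary and sufficient condition for the existence of consistent estimates. Ann Math Stat 31:140--150

\bibitem[Lhaut and Segers(2024)]{lhaut}
Lhaut S, Segers J (2024) Testing parametric models for the angular measure for bivariate extremes. arXiv:2411.12673

\bibitem[O'Toole et~al.(2025)]{otoole}
O'Toole P, Rohrbeck C, Richards J (2025) Clustering of multivariate tail dependence using conditional methods. arXiv:2510.20424

\bibitem[Rousseeuw(1987)]{rousseeuw}
Rousseeuw PJ (1987) Silhouettes: a graphical aid to the interpretation and validation of cluster analysis. J Comput Appl Math 20:53--65

\bibitem[Vignotto et~al.(2021)]{vignotto}
Vignotto E, Engelke S, Zscheischler J (2021) Clustering bivariate dependencies of compound precipitation and wind extremes over Great Britain and Ireland. Weather Clim Extremes 32:100318

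\end{thebibliography}

\end{document}
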